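\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp bounds on marginal violation in constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corless, Quinn, Boufelja and Shorten solve optimal transport problems with prior zeroes by replacing the target constraint with a Kullback-Leibler penalty of weight $\gamma$. We determine how far a single target can then be from its prescribed mass. Consider feasible problems with $n$ targets of equal capacity. For zero-one kernels and fixed $\gamma$, the worst overload and underload factors are $\Theta(n^{\alpha_+})$ and $\Theta(n^{\alpha_-})$, with explicit trigonometric exponents that decay only like $\gamma^{-1/2}$. If the non-zero kernel entries in a row may differ by a factor $\kappa$, then keeping every target within a fixed factor $e^\delta$ of its capacity takes $\gamma\sim\log n\,(\log n+2\log\kappa)/\delta^2$ as $n\to\infty$. Without prior zeroes, $\gamma\ge(\log\kappa)/\delta$ is enough. The lower bounds hold for every smooth convex penalty, common to all targets, whose scaling iteration contracts at least as fast in the worst case.
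\end{abstract}

\section{Introduction: relaxed optimal transport}

Optimal transport (OT) asks for the cheapest way to move a resource from a set of sources to a set of targets. In allocation problems, some source-target pairs are often ruled out in advance. Such \emph{prior zeroes} can make the two marginal constraints inconsistent, and the Sinkhorn-Knopp (SK) algorithm then fails to converge. Corless, Quinn, Boufelja and Shorten \cite{CQBS} therefore keep the source constraint and replace the target constraint by a Kullback-Leibler (KL) penalty of weight $\gamma$. They prove that their scaling algorithms converge and that every target receives positive mass in the limit. They also suggest studying other regularization terms.

Their results do not say how much mass a target receives. In their application a target is an energy provider, which needs to know how far from its nominal supply it may be asked to go. A larger $\gamma$ enforces the constraint more firmly, but it brings the contraction factor of the algorithm, $\gamma/(1+\gamma)$, closer to one. We ask for the best guarantee available at a given $\gamma$, and whether another penalty gives a better guarantee at the same speed.

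We construct feasible problems on which the violation is large, and we prove a matching upper bound. Suppose, for instance, that all masses, capacities and non-zero kernel entries equal one, and that the problem is feasible. Without prior zeroes, the relaxed plan meets the target constraint exactly. With prior zeroes and $\gamma=1$, one of $n$ targets can receive a mass of order $n^{1/2}$, or of order $n^{-3/4}$, and nothing worse is possible. We find both exponents for every $\gamma$, together with the effect of unequal costs. The same examples defeat every smooth convex penalty that is common to all targets and has the same worst-case contraction factor. Within that class, the choice made in \cite{CQBS} is asymptotically optimal.

\section{Prior work on marginal violation}

Scaling algorithms for convex marginal penalties, and their linear convergence in the KL case, are due to Chizat \emph{et al.} \cite{Chizat}. The closest work on our question is by Fukunaga and Kasai \cite{FK}. For probability vectors and finite costs, they bound the largest deviation of the relaxed marginal by a quantity of order $1/(1+\gamma)$, with a constant that grows with the largest cost. A prior zero is an infinite cost, so that bound does not apply here. Our examples show that no bound of this form can hold uniformly in $n$ once zeroes are allowed. Nguyen \emph{et al.} \cite{Nguyen} treat two relaxed marginals, again for finite costs. Ouyang \emph{et al.} \cite{Ouyang} bound individual entries of the relaxed plan in order to sparsify the kernel.

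For kernels with zeroes, Baradat and Ventre \cite{BV} identify the limit of the plan when both marginals are penalized and the weight tends to infinity. Wang \cite{Wang} gives a sharp convergence rate for the SK algorithm on feasible problems. We know of no earlier determination of the worst violation over zero patterns at a finite weight.

Three ideas below come from other fields. The first is that approximate local balance implies global balance up to a square-root loss. Sawlani and Wang \cite[Thm.~3.1]{SW} prove such a statement for fractional graph orientations, and the square root in our bounds is an instance of the same phenomenon. To obtain exact values we replace their level-set argument by an iteration on moments, in the manner of Moser \cite{Moser}. Finally, layered examples are standard in load balancing \cite{AART}, and matrices that force very unequal scaling factors appear in \cite{KK}.

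Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. The upper bound is proved in Section~\ref{sec:min} and the lower bounds in Section~\ref{sec:construct}. Section~\ref{sec:example} works through a vehicle-charging example.

\section{The relaxed OT problem with prior zeroes}
\label{sec:problem}

We follow the notation of \cite{CQBS}. There are $m$ sources with masses $\tilde u_i>0$, and $n\ge2$ targets with capacities $\tilde v_j>0$. Pairs $(i,j)$ in a given set $\mathcal Z$ are forbidden, and all others are \emph{allowed}. Each source and each target belongs to some allowed pair. Let $\mathcal V(\tilde u)$ be the set of non-negative matrices $T=\{t_{ij}\}$ that vanish on $\mathcal Z$ and have row sums $\tilde u_i$. The \emph{load} of target $j$ is
\[
p_j(T)\equiv\frac1{\tilde v_j}\sum_{i=1}^m t_{ij}.
\]
The problem is \emph{feasible} if some $T\in\mathcal V(\tilde u)$ has all loads equal to one.

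\paragraph{The kernel}
Costs $c_{ij}$, an ideal plan $\tilde t_{ij}>0$ and a regularization constant $\gamma_0>0$ define the kernel $K$. Its entries are $k_{ij}=\tilde t_{ij}\exp(-c_{ij}/\gamma_0)$ on allowed pairs and $k_{ij}=0$ on $\mathcal Z$. We say that $K$ has \emph{spread at most} $\kappa\ge1$ if the ratio of any two non-zero entries in the same row is at most $\kappa$. We also set
\[
\nu\equiv\frac{\sum_j\tilde v_j}{\min_j\tilde v_j},\qquad
\Lambda\equiv\log\nu\,(\log\nu+2\log\kappa).
\]
For equal capacities, $\nu=n$. All logarithms are natural.

\paragraph{Marginal penalties}
A \emph{penalty} is a continuous convex function $\phi:[0,\infty)\to\mathbb R$ that is twice continuously differentiable on $(0,\infty)$. With $kl(t|k)=t\log(t/k)-t+k$, the relaxed problem is
\begin{equation}
\min_{T\in\mathcal V(\tilde u)}\ \sum_{(i,j)\notin\mathcal Z}kl(t_{ij}|k_{ij})+\sum_{j=1}^n\tilde v_j\,\phi(p_j(T)).
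\label{eq:P}
\end{equation}
The objective is continuous and strictly convex on a compact convex set, so it has a unique minimizer $T^*$. We write $p_j=p_j(T^*)$. The problem solved in \cite{CQBS} is the case $\phi(x)=\gamma\,kl(x|1)$, which we call the \emph{KL penalty of weight $\gamma$}.

\medskip
\noindent\textbf{Scaling algorithm} \cite{Chizat}. Start from $d_{2j}=1$ and repeat
\[
d_{1i}\leftarrow\frac{\tilde u_i}{\sum_jk_{ij}d_{2j}},\qquad
d_{2j}\leftarrow e^{-\phi'(z_j)},
\]
where $z_j>0$ is the unique solution of
\[
z_je^{\phi'(z_j)}=\sigma_j\equiv\frac1{\tilde v_j}\sum_id_{1i}k_{ij}.
\]
For the KL penalty this is Algorithm~2 of \cite{CQBS}. \hfill$\square$

\paragraph{Penalties of equal speed}
We call a penalty \emph{$\gamma$-admissible} if
\begin{equation}
x\phi''(x)\le\gamma\qquad\text{for all }x>0.
\label{eq:adm}
\end{equation}
The KL penalty of weight $\gamma$ satisfies this with equality.

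\begin{remark}
Condition \eqref{eq:adm} holds if and only if, for all data, one iteration contracts $\log d_2$ in the maximum norm by the factor $\gamma/(1+\gamma)$. Indeed, if each $d_{2j}$ changes by a factor in $[e^{-\epsilon},e^{\epsilon}]$, then so does each $d_{1i}$ and each $\sigma_j$. The derivative of the new $\log d_{2j}$ with respect to $\log\sigma_j$ is $-z_j\phi''(z_j)/(1+z_j\phi''(z_j))$, which proves sufficiency. Conversely, take $K=I$, $\tilde u_i=x$ and $\tilde v_j=1$. The iteration then has derivative $x\phi''(x)/(1+x\phi''(x))$ at its fixed point.
\end{remark}

\begin{remark}
\label{rem:nozero}
Suppose that $\mathcal Z$ is empty, the capacities are equal and the problem is feasible. For the KL penalty, Lemma~\ref{lem:form} below gives $\tilde v_jp_j^{1+\gamma}=\sum_id_{1i}k_{ij}$. Any two loads are therefore within a factor $\kappa^{1/(1+\gamma)}$. Their mean is one, so
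\[
|\log p_j|\le\frac{\log\kappa}{1+\gamma},
\]
whatever the size of the problem. This is the type of bound found in \cite{FK}.
\end{remark}

\section{Main result: the worst-case load}
\label{sec:main}

The answer is given by a linear recursion with two versions. Case $+$ governs overload and case $-$ governs underload. In the extremal problems, the $r$th layer has roughly $e^{s_r}/\kappa$ targets, each with load roughly $e^{\pm a_r}$.

\medskip
\noindent\textbf{The recursion.} Given $\gamma$, $\kappa$ and $\nu$, start from $s_0=\log(\kappa\nu)$ and $a_0=0$, and let
\begin{align}
a_{r+1}&=\frac{\gamma a_r+s_r}{1+\gamma},\label{eq:a}\\
s_{r+1}&=\begin{cases}s_r-a_{r+1}&\text{in case }+,\\ s_r-a_r&\text{in case }-.\end{cases}\label{eq:s}
\end{align}
Stop at the first index $h$ with $s_h\le\max\{a_h,\log\kappa\}$. Let $\xi$ be the largest number in $(0,1]$ with $(1-\xi)s_{h-1}+\xi s_h\ge\log\kappa$, and define
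\[
F_\pm\equiv(1-\xi)a_{h-1}+\xi a_h.
\]

To see that this is well defined, put $\beta=\gamma$ in case $+$ and $\beta=1+\gamma$ in case $-$. In both cases,
\begin{equation}
s_{r+1}=\beta(a_{r+1}-a_r)=\frac{\beta(s_r-a_r)}{1+\gamma}.
\label{eq:beta}
\end{equation}
Up to and including the stopping index, $a_r$ therefore increases, while $s_r$ is positive and non-increasing. After the first step, $s_r$ falls by at least $a_1$ per step, so $h$ is finite. We have $h\ge1$ because $\nu\ge2$, and $h\ge2$ in case $-$ because $s_1=s_0$ there. Hence $F_\pm>0$. At least one of the following holds:
\begin{itemize}
\item[(A)] $(1-\xi)s_{h-1}+\xi s_h=\log\kappa$;
\item[(B)] $\xi=1$ and $s_h\le a_h$.
\end{itemize}

Our main result is the following lower bound.

\begin{theorem}
\label{th:lower}
Let $\gamma>0$, $\kappa\ge1$ and $\nu=n$, and fix a sign. Put $H=3+2(\log n)/F_\pm$ and suppose that $n>10H^2$. There is a feasible problem with $m=n$, unit masses and capacities, and $k_{ij}\in\{0,1,\kappa\}$, on which every $\gamma$-admissible penalty gives
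\[
\max_j\,(\pm\log p_j)\ge\left(1-\frac{\log(10H^2)}{\log n}\right)F_\pm.
\]
\end{theorem}

The KL penalty meets this bound. The next theorem needs neither feasibility nor mass balance.

\begin{theorem}
\label{th:upper}
Let $K$ have spread at most $\kappa$, and use the KL penalty of weight $\gamma$. For every $\hat T\in\mathcal V(\tilde u)$ and every $j$,
\[
e^{-F_-}\min_lp_l(\hat T)\le p_j\le e^{F_+}\max_lp_l(\hat T).
\]
In particular, $-F_-\le\log p_j\le F_+$ on feasible problems. Moreover,
\begin{equation}
F_+\le\sqrt{\frac\Lambda\gamma},\qquad
F_-\le\sqrt{\frac{\Lambda}{1+\gamma}}+\frac{\log(\kappa\nu)}{1+\gamma}.
\label{eq:simple}
\end{equation}
\end{theorem}

\begin{remark}
As $n\to\infty$, the ratio of the two bounds tends to one whenever $F_\pm\ge n^{-o(1)}$, however $\gamma$ and $\kappa$ vary with $n$. When $F_\pm\le n^{-1/2}$, the hypothesis of Theorem~\ref{th:lower} fails and we do not claim sharpness.
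\end{remark}

For zero-one kernels the answer has a closed form. Define $\theta,\psi\in(0,\pi/2)$ by
\[
\tan\theta=\frac1{\sqrt\gamma},\qquad\cos\psi=\frac{1+2\gamma}{2+2\gamma},
\]
and put
\begin{align*}
\alpha_+&=\frac{(\cos\theta)^{h_+}\sin(h_+\theta)}{\sqrt\gamma},&
h_+&=\left\lceil\frac{\pi}{2\theta}\right\rceil-1,\\
\alpha_-&=\frac{\sin(h_-\psi)}{\sqrt{\gamma+3/4}},&
h_-&=\left\lceil\frac{\pi}{2\psi}-\frac12\right\rceil.
\end{align*}

\begin{corollary}
\label{cor:power}
Use the KL penalty of weight $\gamma$. Let $W_\pm$ be the supremum of $\max_jp_j^{\pm1}$ over feasible problems with a zero-one kernel and $n$ targets of equal capacity. Then
\[
\left(\frac{n}{10(3+2/\alpha_\pm)^2}\right)^{\alpha_\pm}\le W_\pm\le n^{\alpha_\pm}.
\]
Both exponents are asymptotic to $\gamma^{-1/2}$ as $\gamma\to\infty$.
\end{corollary}

For example, $\alpha_+=1/(1+\gamma)$ for $\gamma\le1$, and $\alpha_+=2\gamma/(1+\gamma)^2$ for $1\le\gamma\le3$. The extremal pattern gains a layer each time $\gamma$ passes one of the values $\cot^2(\pi/(2r))$, $r\ge2$.

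\begin{corollary}
\label{cor:threshold}
Fix $\delta>0$. Consider all feasible problems with $n$ targets of equal capacity and spread at most $\kappa$. Let $\gamma^*$ be the infimum of those $\gamma$ for which some $\gamma$-admissible penalty gives $\max_j|\log p_j|\le\delta$ on all of them. As $n\to\infty$, uniformly in $\kappa\ge1$,
\[
\gamma^*=(1+o(1))\,\frac{\log n\,(\log n+2\log\kappa)}{\delta^2},
\]
and the KL penalty attains this asymptotic value.
\end{corollary}

\begin{remark}
Without prior zeroes, any $\gamma\ge(\log\kappa)/\delta$ suffices, by Remark~\ref{rem:nozero}. Weakening the entropic regularization does not close the gap. If $\tilde t_{ij}=1$ and the costs range over $[0,C]$, then $\log\kappa=C/\gamma_0$. In units of cost, the required weight is
\[
\gamma_0\gamma^*\sim(2C\log n+\gamma_0\log^2n)/\delta^2,
\]
whereas $C/\delta$ suffices without zeroes.
\end{remark}

Our last result applies to every diagonal scaling of $K$, however it is computed.

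\begin{theorem}
\label{th:range}
Fix $\delta>0$. For all large $n$ and all $\kappa\ge1$, there is a feasible problem with $m=n$, unit masses and capacities, and $k_{ij}\in\{0,1,\kappa\}$, with the following property. If positive scalars $d_{1i},d_{2j}$ give a plan $\{d_{1i}k_{ij}d_{2j}\}\in\mathcal V(\tilde u)$ whose loads are at most $e^\delta$, then
\[
\log\frac{\max_jd_{2j}}{\min_jd_{2j}}\ge(1-o(1))\frac{\Lambda}{2\delta},
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $\kappa$.
\end{theorem}

\begin{remark}
Suppose each target has its own $\gamma$-admissible penalty $\phi_j$, minimized at $1$ and chosen with knowledge of the problem. If $|\log p_j|\le\delta$, then Lemma~\ref{lem:form} gives $|\log d_{2j}|=|\phi_j'(p_j)|\le\gamma\delta$. Theorem~\ref{th:range} then forces $\gamma\ge(1-o(1))\Lambda/(4\delta^2)$. Such tuning can therefore improve Corollary~\ref{cor:threshold} by a factor of at most four.
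\end{remark}

\section{Moments of the loads at the minimizer, $T^*$}
\label{sec:min}

The first lemma is standard. For the KL penalty it corresponds to Lemmas~1 and~2 of \cite{CQBS}.

\begin{lemma}
\label{lem:form}
A plan $T\in\mathcal V(\tilde u)$ solves \eqref{eq:P} if and only if its loads are positive and
\[
t_{ij}=d_{1i}k_{ij}d_{2j},\qquad d_{2j}=e^{-\phi'(p_j(T))},
\]
for some $d_{1i}>0$. This remains true if $\phi$ depends on $j$.
\end{lemma}

\begin{IEEEproof}
Suppose that $t^*_{ij}=0$ for an allowed pair. Move a fraction $\epsilon$ of the way towards a plan that is positive on all allowed pairs. The term $kl(t_{ij}|k_{ij})$ changes by $c\epsilon\log\epsilon+O(\epsilon)$ with $c>0$. By convexity, every other term increases by at most $O(\epsilon)$. This contradicts optimality for small $\epsilon$.

Thus $T^*$ is positive on allowed pairs. For plans with this property, the Lagrange conditions are necessary and sufficient. They say that $\log(t_{ij}/k_{ij})+\phi'(p_j(T))$ depends only on $i$.
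\end{IEEEproof}

For the rest of this section we use the KL penalty. Define
\[
M(x)=\sum_j\tilde v_jp_j^x,\quad Z_i(x)=\sum_jk_{ij}p_j^x,\quad Z_i=Z_i(-\gamma).
\]
By H\"older's inequality, $M(\cdot)$ and $Z_i(\cdot)$ are log-convex. By Lemma~\ref{lem:form}, $T^*$ is characterized by $t^*_{ij}=\tilde u_ik_{ij}p_j^{-\gamma}/Z_i$. Summing over $i$ gives
\begin{equation}
\tilde v_jp_j^{1+\gamma}=\sum_i\frac{\tilde u_ik_{ij}}{Z_i}.
\label{eq:col}
\end{equation}
Multiplying by $p_j^{y-1-\gamma}$ and summing over $j$ gives
\begin{equation}
M(y)=\sum_i\tilde u_i\frac{Z_i(y-1-\gamma)}{Z_i},\qquad y\in\mathbb R.
\label{eq:M}
\end{equation}

The characterization shows that $T^*$ is unchanged if $\tilde v$, or a row of $K$, is multiplied by a positive constant. Multiplying $\tilde u$ by a constant multiplies $T^*$ by that constant, and we rescale $\hat T$ with it. In proving Theorem~\ref{th:upper}, we may therefore assume that
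\begin{equation}
1\le k_{ij}\le\kappa=\min_l\tilde v_l\qquad\text{for }(i,j)\notin\mathcal Z.
\label{eq:norm}
\end{equation}
We may also assume that $\max_lp_l(\hat T)=1$ in case $+$, and that $\min_lp_l(\hat T)=1$ in case $-$. (If this minimum is zero, there is nothing to prove.) By \eqref{eq:norm}, $M(0)=\kappa\nu$ and $Z_i(x)\le M(x)$ for all $i$ and $x$.

The key step bounds a higher moment of the loads by a lower one.

\begin{lemma}
\label{lem:moment}
With these normalizations, let $G(x)=\log M(\pm x)$. For $0\le x<\gamma$ and $\lambda=\beta/(\gamma-x)$,
\begin{equation}
G(\lambda(1+x))\le\lambda G(x).
\label{eq:step}
\end{equation}
Also, for every $j$,
\begin{equation}
\pm(1+\gamma)\log p_j\le G(\gamma).
\label{eq:end}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Case $+$.} For an allowed pair, $Z_i\ge p_j^{-\gamma}$. Hence, for all $x\ge0$,
\begin{equation}
\sum_i\tilde u_iZ_i^{-x/\gamma}\le\sum_{i,j}\hat t_{ij}p_j^x\le M(x).
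\label{eq:plus}
\end{equation}
Taking $x=\gamma$, and using $k_{ij}\le\tilde v_j$ in \eqref{eq:col}, gives \eqref{eq:end}.

Now let $x<\gamma$, $w=x/\gamma$ and $y=\lambda(1+x)$. Then $\lambda=1/(1-w)$ and $y-1-\gamma=wy-(1-w)\gamma$. Log-convexity gives
\[
Z_i(y-1-\gamma)\le Z_i(y)^wZ_i^{1-w}\le M(y)^wZ_i^{1-w}.
\]
By \eqref{eq:M} and \eqref{eq:plus}, $M(y)\le M(y)^wM(x)$. This is \eqref{eq:step}.

\emph{Case $-$.} Put $q_{ij}=\hat t_{ij}/\sum_{i'}\hat t_{i'j}$. Then $\sum_iq_{ij}=1$ and $\tilde v_jq_{ij}\le\hat t_{ij}\le\tilde u_ik_{ij}$. By \eqref{eq:col}, $p_j^{1+\gamma}\ge\sum_iq_{ij}/Z_i$. For $\omega>0$, Jensen's inequality now gives
\begin{equation}
p_j^{-(1+\gamma)\omega}\le\sum_iq_{ij}Z_i^\omega.
\label{eq:minus}
\end{equation}
Taking $\omega=1$ and using $Z_i\le M(-\gamma)$ gives \eqref{eq:end}. Multiplying \eqref{eq:minus} by $\tilde v_j$ and summing gives
\begin{equation}
M(-(1+\gamma)\omega)\le\sum_i\tilde u_iZ_i^\omega.
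\label{eq:minus2}
\end{equation}

Take $w=(1+x)/(1+\gamma)$ and $\omega=w/(1-w)$. Since $\gamma=wx+(1-w)(x+1+\gamma)$, log-convexity gives
\[
Z_i\le M(-x)^wZ_i(-x-1-\gamma)^{1-w}.
\]
Equivalently, $Z_i^\omega\le M(-x)^\omega Z_i(-x-1-\gamma)/Z_i$. Substituting in \eqref{eq:minus2} and using \eqref{eq:M}, we obtain
\[
M(-(1+\gamma)\omega)\le M(-x)^{1+\omega}.
\]
This is \eqref{eq:step}, because $1+\omega=\lambda$ and $(1+\gamma)\omega=\lambda(1+x)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:upper}}

For $0\le r\le h$, define
\[
\ell_r(x)=s_r+a_rx,\qquad x_r=\gamma-\beta\,\frac{s_r-a_r}{s_r}.
\]
For $r<h$ we have $x_r<\gamma$, and we put
\[
\lambda_r=\frac{\beta}{\gamma-x_r}=\frac{s_r}{s_r-a_r}.
\]
Substitution from \eqref{eq:a} and \eqref{eq:beta} gives
\begin{align*}
x_{r+1}&=\frac{(1+\gamma-\beta)s_r+\beta a_r}{s_r-a_r}\\
&=\lambda_r(1+x_r)=\frac{s_r-s_{r+1}}{a_{r+1}-a_r}.
\end{align*}
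The last two expressions, together with $s_r+\lambda_ra_r=\lambda_rs_r$, show that
\begin{equation}
\lambda_r\ell_r(x_r)=\ell_r(x_{r+1})=\ell_{r+1}(x_{r+1}).
\label{eq:lines}
\end{equation}

Let $r_0=0$ in case $+$ and $r_0=1$ in case $-$. Then $r_0<h$, $x_{r_0}=0$ and $G(0)=\log(\kappa\nu)=\ell_{r_0}(0)$. Also $x_r>0$ for $r_0<r\le h$. Induction using \eqref{eq:step} and \eqref{eq:lines} yields
\begin{equation}
G(x_r)\le\ell_r(x_r),\qquad r_0\le r\le h.
\label{eq:ind}
\end{equation}

Suppose that (A) holds. The lines $\ell_{h-1}$ and $\ell_h$ agree at $x_h$, so their common value there is $\log\kappa+F_\pm x_h$. Since $\tilde v_j\ge\kappa$,
\[
\log\kappa\pm x_h\log p_j\le G(x_h)\le\log\kappa+F_\pm x_h.
\]
Thus $\pm\log p_j\le F_\pm$.

Suppose that (B) holds. Then $x_{h-1}<\gamma\le x_h$. By \eqref{eq:lines} and \eqref{eq:ind}, $G\le\ell_{h-1}$ at both ends of this interval. Since $G$ is convex,
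\[
G(\gamma)\le s_{h-1}+\gamma a_{h-1}=(1+\gamma)F_\pm,
\]
and \eqref{eq:end} again gives $\pm\log p_j\le F_\pm$.

It remains to prove \eqref{eq:simple}. Put $S=(1-\xi)s_{h-1}+\xi s_h$, so that $\log\kappa\le S\le s_0$, and note that $\Lambda=s_0^2-\log^2\kappa$. In case $+$, each step of the recursion multiplies $s^2+\gamma a^2$ by $\gamma/(1+\gamma)$. In case $-$, each step preserves $s^2-sa+(1+\gamma)a^2$. Both forms are convex, so their values at $(S,F_\pm)$ are at most $s_0^2$. Hence
\[
\gamma F_+^2\le\Lambda,\qquad(1+\gamma)F_-^2\le\Lambda+s_0F_-,
\]
and \eqref{eq:simple} follows. \hfill$\blacksquare$

\section{Construction of the extremal zero patterns}
\label{sec:construct}

All our examples have $m=n$ and $\tilde u_i=\tilde v_j=1$. Partition $\{1,\dots,n\}$ into layers $I_0,\dots,I_h$ of sizes $n_0,\dots,n_h$. The \emph{forward kernel} is
\[
k_{ij}=\begin{cases}
1&\text{if }i=j,\\
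\kappa&\text{if }i\in I_{r-1},\ j\in I_r\text{ for some }r,\\
0&\text{otherwise.}
\end{cases}
\]
The \emph{backward kernel} is its transpose. Both give feasible problems, since $T=I$ meets all the constraints.

To choose the sizes, we shift the recursion so that it ends exactly at $F\equiv F_\pm$. Take $\nu=n$, put $(S_0,A_0)=(s_0,0)$, and for $1\le r\le h$ put
\[
(S_r,A_r)=(1-\xi)(s_{r-1},a_{r-1})+\xi(s_r,a_r).
\]
Then $A_r$ is non-decreasing with $A_h=F$, and $S_r$ is non-increasing with $S_h\ge\log\kappa$.

\begin{lemma}
\label{lem:path}
For $1\le r\le h$,
\begin{align}
\gamma(A_r-A_{r-1})&\le S_{r-1}-A_r,\label{eq:A}\\
S_{r-1}-S_r&=\begin{cases}A_r&\text{in case }+,\\A_{r-1}&\text{in case }-.\end{cases}\label{eq:S}
\end{align}
Equality holds in \eqref{eq:A} for $r\ge2$. Moreover, $h\le2+2(\log n)/F$.
\end{lemma}

\begin{IEEEproof}
For $r\ge2$, both relations are convex combinations of instances of \eqref{eq:a} and \eqref{eq:s}. For $r=1$, they follow from $A_1=\xi s_0/(1+\gamma)$ and $S_0-S_1=\xi(s_0-s_1)$.

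The right side of \eqref{eq:A} is non-increasing in $r$. Hence $A_1,\dots,A_h$ is a non-negative concave sequence, and its sum is at least $hF/2$. By \eqref{eq:S}, the sum is at most $S_0-S_h+F\le\log n+F$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:lower}}

\emph{The sizes.} Let $b=n/(6H^2)$ and $\tau=\log b/\log n\in(0,1)$. Put
\[
P_r=e^{\tau A_r},\qquad Q_r=e^{\tau(S_r-\log\kappa)}.
\]
Then $P_0=1$ and $1\le Q_r\le Q_0=b$. By \eqref{eq:A},
\begin{equation}
1\le(P_r/P_{r-1})^\gamma\le\kappa Q_{r-1}/P_r.
\label{eq:PQ}
\end{equation}
For $1\le r\le h$ take
\[
n_r=\left\lceil H(1+1/H)^{h-r}Q_r\right\rceil,
\]
and place all remaining indices in $I_0$. Each rounding costs a factor of at most $1+1/H$, and $h\le H-1$ by Lemma~\ref{lem:path}. Thus $n_r\le eHQ_r$ for $r\ge1$, and
\[
n_0\ge6H^2b-e(H-1)Hb\ge e(H+1)Hb.
\]
Consequently, for all indices in range,
\begin{equation}
n_r\ge HQ_r,\quad
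\frac{n_{r-1}}{n_r}\ge\frac{Q_{r-1}}{Q_r},\quad
\frac{n_0}{n_1}\ge(H+1)\frac{Q_0}{Q_1}.
\label{eq:sizes}
\end{equation}
We use the forward kernel in case $+$ and the backward kernel in case $-$.

\emph{The penalty.} Let $\phi$ be $\gamma$-admissible. Permuting the indices within a layer preserves the problem. By uniqueness of $T^*$, all targets in $I_r$ have the same load $\bar p_r$, and hence the same factor $\bar d_r=e^{-\phi'(\bar p_r)}$ in Lemma~\ref{lem:form}. By convexity and \eqref{eq:adm}, for any $R\ge1$,
\begin{equation}
\bar p_r/\bar p_{r'}\le R\quad\Longrightarrow\quad\bar d_{r'}/\bar d_r\le R^\gamma.
\label{eq:lip}
\end{equation}
Write $\mu=H/(H+1)$.

\emph{Case $+$.} Here $Q_{r-1}/Q_r=P_r$. We claim that $\bar p_r\ge\mu P_r$ for $1\le r\le h$. Suppose not, and let $r$ be the first such index at which it fails. Let $f$ be the mass that each source in $I_{r-1}$ sends to $I_r$. Then
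\begin{equation}
f\,n_{r-1}/n_r\le\bar p_r<\mu P_r,
\label{eq:f}
\end{equation}
so $f<\mu$ by \eqref{eq:sizes}.

If $r=1$, then \eqref{eq:sizes} and \eqref{eq:f} give $f<1/(H+1)$, and so $\bar p_0=1-f>\mu P_0$. Thus $\bar p_{r-1}\ge\mu P_{r-1}$ whatever the value of $r$, and $\bar p_r/\bar p_{r-1}\le P_r/P_{r-1}$. By \eqref{eq:lip} and \eqref{eq:PQ}, $\bar d_{r-1}/\bar d_r\le\kappa Q_r$. Lemma~\ref{lem:form} now gives
\[
\frac f{1-f}=\frac{\kappa n_r\bar d_r}{\bar d_{r-1}}\ge\frac{n_r}{Q_r}\ge H.
\]
This says that $f\ge\mu$, a contradiction.

\emph{Case $-$.} Here $Q_r/Q_{r+1}=P_r$. We claim that $\bar p_r\le1/(\mu P_r)$ for $0\le r\le h$. This holds for $r=0$, since $\bar p_0\le1+n_1/n_0\le1/\mu$. Suppose it first fails at $r\ge1$. Then $\bar p_{r-1}/\bar p_r\le P_r/P_{r-1}$, so \eqref{eq:lip} and \eqref{eq:PQ} give $\bar d_r/\bar d_{r-1}\le\kappa Q_{r-1}/P_r$. For $j\in I_r$,
\[
t^*_{jj}\le\frac{\bar d_r}{\kappa n_{r-1}\bar d_{r-1}}\le\frac{Q_{r-1}}{n_{r-1}P_r}\le\frac1{HP_r}.
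\]
If $r=h$, target $j$ receives nothing else. Otherwise it also receives at most $n_{r+1}/n_r\le1/P_r$ from the sources in $I_{r+1}$. Hence $\bar p_r\le(1+1/H)/P_r$, a contradiction.

In both cases, $\pm\log\bar p_h\ge\tau F-1/H$. The theorem follows because $1/H\le F/(2\log n)$ and $6\sqrt e<10$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:power}}

When $\kappa=1$, we have $\xi=1$ and $F_\pm=a_h$. By \eqref{eq:beta}, $h$ is the first index for which one more step would give $s_{h+1}\le0$. By the addition formulae, the solution of the recursion in case $+$ is
\[
\frac{s_r}{s_0}=(\cos\theta)^r\cos r\theta,\qquad
\frac{a_r}{s_0}=\frac{(\cos\theta)^r\sin r\theta}{\sqrt\gamma},
\]
and in case $-$ it is
\[
\frac{s_r}{s_0}=\frac{\cos((r-\frac12)\psi)}{\cos(\psi/2)},\qquad
\frac{a_r}{s_0}=\frac{\sin r\psi}{\sqrt{\gamma+3/4}}.
\]
Hence $h=h_\pm$ and $F_\pm=\alpha_\pm\log n$. Apply Theorems~\ref{th:lower} and~\ref{th:upper}, with $H=3+2/\alpha_\pm$. If $n\le10H^2$, the lower bound holds because $W_\pm\ge1$. Finally, as $\gamma\to\infty$, both $h_+\theta$ and $h_-\psi$ tend to $\pi/2$, and $(\cos\theta)^{h_+}\to1$. \hfill$\blacksquare$

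\subsection{Proof of Corollary \ref{cor:threshold}}

We first bound $F=F_+$ from below. By \eqref{eq:S},
\[
S_0^2-S_h^2\le\sum_{r=1}^h2A_rS_{r-1},\qquad\sum_{r=1}^hA_r\le S_0.
\]
The term $r=1$ of the first sum is at most $2FS_0$. For $r\ge2$, put $\Delta_r=A_r-A_{r-1}$. Then $S_{r-1}=\gamma\Delta_r+A_r$, so $\gamma\Delta_r\le S_0$ and
\begin{align*}
2A_rS_{r-1}&=\gamma(A_r^2-A_{r-1}^2)+\gamma\Delta_r^2+2A_r^2\\
&\le\gamma(A_r^2-A_{r-1}^2)+S_0\Delta_r+2FA_r.
\end{align*}
Summing gives $S_0^2-S_h^2\le\gamma F^2+5FS_0$. Under either (A) or (B), $S_h^2\le\log^2\kappa+FS_0$. Therefore
\begin{equation}
\Lambda\le\gamma F^2+6FS_0.
\label{eq:reverse}
\end{equation}

Now fix $\epsilon>0$ and take $\gamma=\Lambda/\epsilon^2$. Since $S_0\le\Lambda/\log n$, \eqref{eq:simple} and \eqref{eq:reverse} give
\[
\epsilon^2\Big(1-\frac{6\epsilon}{\log n}\Big)\le F_+^2\le\epsilon^2,\qquad
F_-\le\epsilon+\frac{\epsilon^2}{\log n}.
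\]
These estimates do not involve $\kappa$. If $\epsilon<\delta$, Theorem~\ref{th:upper} shows that the KL penalty of weight $\gamma$ succeeds for large $n$. If $\epsilon>\delta$, apply Theorem~\ref{th:lower} in case $+$, where $H=O(\log n)$. For large $n$, every $\gamma$-admissible penalty fails, and this includes every penalty admissible for a smaller weight. Letting $\epsilon\to\delta$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:range}}

In this proof let $H=\log n$, $R=e^\delta(1+1/H)^2$ and
\[
h=\left\lfloor\frac{\log(n/H^2)}{\log R}\right\rfloor=(1-o(1))\frac{\log n}\delta.
\]
Use the forward kernel with $n_r=\lceil HR^{h-r}\rceil$ for $1\le r\le h$. These sizes sum to $O(n/H)$, so $n_0\ge HR^h$ for large $n$. Hence $n_{r-1}/n_r\ge e^\delta(1+1/H)$ for $1\le r\le h$.

Let $\bar d_r$ now be the mean of $d_{2j}$ over $I_r$. A source $i\in I_{r-1}$ sends the mass $\kappa n_r\bar d_r/(d_{2i}+\kappa n_r\bar d_r)$ to $I_r$. This is convex in $d_{2i}$, and $I_r$ receives at most $e^\delta n_r$ in total. By Jensen's inequality,
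\[
\frac{\kappa n_r\bar d_r}{\bar d_{r-1}+\kappa n_r\bar d_r}\le\frac{e^\delta n_r}{n_{r-1}}\le\frac H{H+1}.
\]
Thus $\bar d_{r-1}/\bar d_r\ge\kappa n_r/H\ge\kappa e^{\delta(h-r)}$. Multiplying over $r$ gives
\[
\log\frac{\bar d_0}{\bar d_h}\ge h\log\kappa+\frac{\delta h(h-1)}2=(1-o(1))\frac\Lambda{2\delta},
\]
as required. \hfill$\blacksquare$

\section{Example: home and public charging of electric vehicles}
\label{sec:example}

As in \cite{CQBS}, let the sources be electric vehicles and the targets be energy providers. Take $n$ of each, with unit demands and capacities and a zero-one kernel. Provider $n$ is a public station. Each vehicle $i<n$ may charge at its home, provider $i$, or at the station. Vehicle $n$ may use only the station. Assigning vehicle $i$ to provider $i$ meets every demand and capacity exactly.

Use the KL penalty with $\gamma=1$, which is close to the value $1.005$ used in \cite{CQBS}. Suppose each vehicle $i<n$ draws the amount $f$ from the station. The homes then have load $1-f$, and the station has load $p_n=1+(n-1)f$. Lemma~\ref{lem:form} gives $fp_n=(1-f)^2$, so
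\[
p_n=1+\frac{2(n-1)}{3+\sqrt{4n+1}}.
\]
For $n=10{,}000$, the station is asked for about $99.5$ times its capacity. By Corollary~\ref{cor:power}, no feasible zero-one pattern with this many equal providers gives a factor above $100$.

One might hope that raising $\gamma$ reduces the worst overload to about $n^{1/(1+\gamma)}$, the value given by the first step of the recursion. Table~\ref{tab:exp} shows that patterns with more layers do much worse. At $\gamma=9$, five layers produce an overload of order $n^{0.2592}$ rather than $n^{0.1}$.

\begin{table}[h]
\centering
\caption{Exact worst-case exponents for zero-one kernels}
\label{tab:exp}
\begin{tabular}{c|cccc}
$\gamma$ & $1$ & $2$ & $3$ & $9$\\ \hline
overload, $\alpha_+$ & $1/2$ & $4/9$ & $3/8$ & $0.2592$\\
underload, $\alpha_-$ & $3/4$ & $16/27$ & $33/64$ & $0.32021$
\end{tabular}
\end{table}

\section{Conclusions}

Prior zeroes change what a marginal penalty can guarantee. For feasible problems with equal capacities and bounded spread, the weight needed for a fixed tolerance is bounded in $n$ without zeroes, and grows like $\log^2n$ with them. The KL penalty of \cite{CQBS} attains the best asymptotic constant among smooth convex penalties that are common to all targets and have the same worst-case contraction factor. We have not determined the sharp bound for tolerances that are polynomially small in $n$, or the exponents when both marginals are relaxed.

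\end{document}
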